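# How Much Can Generalized Lyapunov Functions Enlarge a Certified Ellipsoid? Tight Rates for Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Lyapunov functions need to decrease only on average over $M$ steps, and training a policy against this condition has been observed to enlarge the certified region of attraction. We determine the largest possible enlargement, up to constants, for ellipsoids certified by quadratic functions on linear plants with bounded symmetric polytopic constraints. The gain is measured as the $n$-th root of the volume ratio against the best one-step design, where $n$ is the state dimension. Two steps and a clipped linear policy can already gain a factor of order $\sqrt n$, even when the one-step design may use any policy. Conversely, no policy, horizon or choice of weights gains more than $5.4\sqrt n$. When both designs use linear policies and the decay margin is fixed and small, the largest gain has order $\sqrt{\min\{n,\log M\}}$. Linear policies therefore need an exponentially long horizon to reach the order that clipped policies reach in two steps.

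## 1 Introduction

A classical Lyapunov certificate requires its sublevel set to be invariant, which ties the shape of the certified region to the dynamics. Long, Cortés and Atanasov (2025, Section 6) loosen this requirement in the joint synthesis of a policy and a certificate. They maximize the volume of a sublevel set subject to a weighted $M$-step decrease. On their two nonlinear benchmarks with quadratic certificates, raising $M$ from 1 to 3 adds about ten percent to the volume. Their experiments leave open how large this benefit can be and how long a horizon it takes.

We answer both questions, up to constants, for quadratic certificates on constrained linear plants. Both restrictions are natural here. If the certificate is unrestricted, a multi-step function with constant weights can be converted into a one-step function (Long et al., 2025, Appendix B). If the plant is unrestricted, the gain is unbounded even with one state (Remark 4.5).

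**Contributions.** Gains below are $n$-th roots of volume ratios.

- We give a plant with saturated inputs on which two steps gain a factor of order $\sqrt n$ over every one-step quadratic design. The policy is a ReLU network with $2n$ units, and the weights are the pair $(0.4,1.6)$ used by Long et al. (Theorem 3.1).
- We prove that the gain never exceeds $5.4\sqrt n$ (Theorem 4.3). The main tool is a determinant inequality for the time at which output energy is released.
- For linear policies and a fixed small margin, we show that the largest gain has order $\sqrt{\min\{n,\log M\}}$. With constant weights, the upper bound does not depend on the margin (Theorems 5.1 and 5.2).

**Related Work.** Averaged decrease conditions appear in Ahmadi and Parrilo (2008) and Fürnsinn et al. (2025). Siegelmann et al. (2026) study the related notion of recurrent sublevel sets. Lee and Kouvaritakis (2006) use periodic invariance to enlarge ellipsoidal regions in constrained control. The one-step volume objective for neural policies is taken from Yang et al. (2024), and its linear counterpart is a classical semidefinite program (Boyd et al., 1994). We know of no published matching bounds on the volume gained from a horizon.

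The closest quantitative results concern similarity to contractions (McCarthy and Schwartz, 1965). A recent preprint, arXiv:2612.44172, bounds the similarity constant of a stable matrix of order $n\ge2$ by $2(n-1)$ times its transient peak. With John's theorem, this limits our gain to $2n^{3/2}$ for linear policies. Theorem 4.3 gives the correct order $\sqrt n$ and covers all policies.

The mechanism behind our two-step example is due to Kashin (1977). Up to scaling, its closed loop performs the truncation step that Lyubarskii and Vershynin (2010) use to compute Kashin representations, and we use their uncertainty principle. The new point is that this mechanism separates two-step from one-step certification.

## 2 Problem Formulation

Consider the plant

$$
x_{k+1}=Ax_k+Bu_k,\qquad z_k=(x_k,u_k)\in\mathcal Z=\{z:\ |c_j^\top z|\le1,\ j=1,\dots,q\},\tag{1}
$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. Throughout, $(A,B)$ is stabilizable and $\mathcal Z$ is bounded. We allow $m=0$. A policy is any map $\kappa:\mathbb R^n\to\mathbb R^m$ with $\kappa(0)=0$.

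We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $X\succ0$, let

$$
V_X(x)=x^\top X^{-1}x,\qquad \mathcal E(X)=\{x:V_X(x)\le1\},\qquad \operatorname{rad}X=(\det X)^{1/(2n)} .
$$

Thus $\operatorname{rad}X$ is the radius of the ball with the same volume as $\mathcal E(X)$.

**Definition 2.1 (Certified Ellipsoid).** The set $\mathcal E(X)$ is *$M$-step certified* under $u_k=\kappa(x_k)$ with margin $\bar\alpha\in[0,1)$ if, for every $x_0\in\mathcal E(X)$, we have $z_0,\dots,z_{M-1}\in\mathcal Z$ and

$$
\frac1M\sum_{i=1}^M\sigma_i(x_0)V_X(x_i)\le(1-\bar\alpha)V_X(x_0)\tag{2}
$$

for some weights $\sigma_i(x_0)\ge0$ with $\sum_i\sigma_i(x_0)\ge M$.

This is the synthesis condition of Long et al. for a full ellipsoid, except that they require weights bounded away from zero. All our multi-step examples have positive constant weights.

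By (2), some $i\le M$ has $V_X(x_i)\le(1-\bar\alpha)V_X(x_0)$. Repeating this gives return times $0=k_0<k_1<\cdots$ with

$$
k_{l+1}-k_l\le M,\qquad V_X(x_{k_l})\le(1-\bar\alpha)^lV_X(x_0).\tag{3}
$$

In particular, $z_k\in\mathcal Z$ for all $k\ge0$.

For a fixed $\bar\alpha>0$, let $r_M$ be the supremum of $\operatorname{rad}X$ over all policies and all $M$-step certified ellipsoids. The classical baseline $r_\star$ is the same supremum with $M=1$ and margin zero. Restricting to policies $u=Kx$ defines $r_M^{\rm lin}$ and $r_\star^{\rm lin}\le r_\star$. We study

$$
\Gamma(n,M)=\sup\frac{r_M}{r_\star},\qquad \Gamma^{\rm lin}(n,M)=\sup\frac{r_M^{\rm lin}}{r_\star^{\rm lin}},
$$

where the suprema run over all plants (1) with $n$ states.

**Remark 2.2 (Choice of Baseline).** We prescribe no margin for the baseline, since a prescribed one-step rate may be infeasible. Requiring strict decrease would change none of our bounds, because it leaves $r_\star^{\rm lin}$ unchanged (Appendix B).

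## 3 A Two-Step Certificate with Gain of Order $\sqrt n$

For an orthogonal matrix $O$, consider

$$
x_{k+1}=2Ox_k+u_k,\qquad \|u_k\|_\infty\le1,\qquad \|x_k\|_\infty\le2\sqrt n .\tag{4}
$$

We use the policy $\kappa(x)=-\operatorname{clip}(2Ox)$, where $\operatorname{clip}(t)=\operatorname{ReLU}(t+1)-\operatorname{ReLU}(t-1)-1$ acts on each coordinate.

**Theorem 3.1 (Two Steps versus One).**

1. For every orthogonal $O$, the plant (4) has $r_\star=1$.
2. Let $O$ be Haar distributed. With probability at least $1-e^{-n/2000}$, the ball of radius $\sqrt n/1300$ is 2-step certified under $\kappa$, with weights $(0.4,1.6)$ and margin $1/10$.

The proof is in Appendix A. After one step, only the coordinates whose actuators saturated are nonzero, so the state is sparse. The rotation then spreads it over many actuators, which remove most of it in the second step. The norm may nearly double in between, which a one-step certificate cannot tolerate.

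We have not optimized the constant. An explicit matrix shows the effect in moderate dimension.

**Example 3.2 (Hadamard Plant).** Let $n\ge4$ be a power of two, and let $O$ be a Hadamard matrix with entries $\pm n^{-1/2}$. Since $(|t|-1)_+\le t^2/4$, the closed loop satisfies $\|x_1\|_1\le|x_0|^2$. Hence $\|2Ox_1\|_\infty\le2|x_0|^2/\sqrt n$.

For $|x_0|\le(n/4)^{1/4}$ we obtain $x_2=0$, while $|x_1|\le2|x_0|$. This ball is therefore certified with the same weights and margin. Its volume is $(n/4)^{n/4}$ times the best one-step volume. The factor is $256$ for $n=16$ and $2^{64}$ for $n=64$.

**Remark 3.3 (Strength of the Separation).** In (4), $|x_{k+1}|-\sqrt n\ge2(|x_k|-\sqrt n)$, so every state of norm above $\sqrt n$ diverges. A constant multiple of the ball in Theorem 3.1 thus contains all stabilizable states. Intersecting a one-step ellipsoid with the state box, as in Yang et al. (2024), does not help either. If that intersection is invariant, it lies in the ball of radius $\sqrt n$, so it is the whole ellipsoid.

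## 4 A Matching Bound for All Policies and Horizons

We first turn the optimality conditions of the classical design into a stage cost.

**Lemma 4.1 (Dual Stage Cost).** There are state coordinates in which $r_\star^{\rm lin}=1$ and the following holds. For some $Z\succeq0$ and some $Y=\sum_j\mu_jc_jc_j^\top$ with $\mu_j\ge0$ and $\sum_j\mu_j=n$,

$$
z^\top Yz\ge|x|^2+x^\top Zx-x_+^\top Zx_+\qquad\text{for all }z=(x,u),\quad x_+=Ax+Bu.\tag{5}
$$

If $m=0$, then also $\|A\|\le1$, $\operatorname{tr}Y=n$, $Y=I+Z-A^\top ZA$ and $ZAA^\top=Z$.

For a Schur stable matrix $F$, write $\mathcal L_F(Q)=\sum_{k\ge0}(F^k)^\top QF^k$. The next lemma controls how this total cost is distributed over time.

**Lemma 4.2 (Determinant Inequalities).** Let $F$ be Schur stable, $Q\succeq0$ and $W=\mathcal L_F(Q)\succ0$. Set

$$
\tau=\tfrac1n\operatorname{tr}\big(W^{-1}\mathcal L_F(I)\big),\qquad \Delta_k=W^{-1/2}(F^k)^\top QF^kW^{-1/2}.
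$$

Then

$$
\det\sum_{k\ge0}(k+1)^2\Delta_k\le(4e^3)^n(\tau^n\det W)^2,\tag{6}
$$

and every $X\succ0$ satisfies

$$
(\det X)^{1/n}\le\frac\tau n\sum_{k\ge0}\frac{\operatorname{tr}\big(QF^kX(F^k)^\top\big)}{k+1}.\tag{7}
$$

Applying (6) to the LQR closed loop for the stage cost of Lemma 4.1 gives our main upper bound.

**Theorem 4.3 (Universal Volume Bound).** Suppose that from every $x_0\in\mathcal E(X)$ some input sequence keeps the plant (1) in $\mathcal Z$ forever. Then

$$
\operatorname{rad}X\le\sqrt{2\pi e^{3/2}\,n}\;r_\star^{\rm lin}<5.4\sqrt n\;r_\star^{\rm lin}.
$$

Appendices B–D contain the proofs. By (3), the hypothesis holds for every certified ellipsoid. Together with Theorem 3.1, this determines the order of $\Gamma$.

**Corollary 4.4 (Largest Possible Gain).** For $0<\bar\alpha\le1/10$, all $n\ge1$ and all $M\ge2$,

$$
\sqrt n/1300\le\Gamma(n,M)\le5.4\sqrt n .
$$

**Remark 4.5 (Nonlinear Plants).** No such bound holds for nonlinear plants. For $0<\varepsilon\le1/4$, take $x_+=-4(\varepsilon-|x-2\varepsilon|)_+$ on $[-1,1]$. Then $|x_1|\le2|x_0|$ and $x_2=0$, so two steps certify the whole interval. Every one-step quadratic certificate fails at $x=2\varepsilon$.

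## 5 Linear Policies: Logarithmic Returns on the Horizon

The nonlinearity of the policy in Theorem 3.1 is essential. Under linear feedback, the gain at a given horizon and margin is bounded independently of the dimension.

**Theorem 5.1 (Dimension-Free Bound).** Let $\mathcal E(X)$ be $M$-step certified for (1) under a linear policy, with margin $\bar\alpha\in(0,1)$.

1. For arbitrary state-dependent weights, $\operatorname{rad}X\le\sqrt{\ln(eM/\bar\alpha)}\;r_\star^{\rm lin}$.
2. For constant weights, also $\operatorname{rad}X\le\sqrt{108\ln(4eM)}\;r_\star^{\rm lin}$.

The logarithm is attained by a cascade of first-order lags with separated time scales. This construction follows the classical use of conditional bases in similarity problems (McCarthy and Schwartz, 1965).

**Theorem 5.2 (Matching Examples).** For $0<\bar\alpha\le1/10$,

$$
\Gamma^{\rm lin}(n,M)^2\ge\max\Big\{1,\ \tfrac14\min\{n,\lfloor\log_{100}M\rfloor\}\Big\},\qquad \liminf_{M\to\infty}\Gamma^{\rm lin}(n,M)\ge\sqrt n .
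$$

The examples have box constraints, positive constant weights and no input. They therefore give the same lower bounds for $\Gamma$.

The proofs are in Appendices E and F. Theorems 4.3, 5.1 and 5.2 show that, for fixed $\bar\alpha\in(0,1/10]$ and $M\ge2$,

$$
\Gamma^{\rm lin}(n,M)=\Theta\Big(\sqrt{\min\{n,\log M\}}\Big).
$$

If only constant weights are allowed, the implied constants are absolute.

## 6 Conclusion, Limitations, and Future Work

For ellipsoids on constrained linear plants, the largest volume ratio available from a generalized Lyapunov condition is $(\Theta(n))^{n/2}$. Horizon two reaches this order with a clipped policy. With linear policies and a fixed margin, reaching it takes a horizon exponential in $n$.

These statements concern the extremal plant. They do not say that two steps suffice on each given plant. The upper bounds apply to full ellipsoids, and do not cover neural certificates or ellipsoids truncated by the state box.

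The constants are not sharp. For long horizons, the best constant in front of $\sqrt n$ lies between $1$ and $5.4$. It also remains open whether the dependence on $\bar\alpha$ in Theorem 5.1 can be removed for state-dependent weights.

## A Proof of Theorem 3.1

*One step.* Suppose $\mathcal E(\Sigma)$ is invariant under an admissible policy. Then $2O\mathcal E(\Sigma)\subset\mathcal E(\Sigma)+[-1,1]^n$. Comparing support functions in the $i$-th coordinate direction gives

$$
2\sqrt{(O\Sigma O^\top)_{ii}}\le\sqrt{\Sigma_{ii}}+1 .
$$

Taking the Euclidean norm over $i$ yields $2\sqrt{\operatorname{tr}\Sigma}\le\sqrt{\operatorname{tr}\Sigma}+\sqrt n$. Hence $\operatorname{tr}\Sigma\le n$, and $\det\Sigma\le1$ by AM–GM. The unit ball with $u=-Ox$ attains equality.

*Uncertainty principle.* Let $\delta=10^{-5}$ and $s=\lfloor\delta n\rfloor$. We show that, with the stated probability, every submatrix of $O$ with at most $s$ rows and $s$ columns has norm at most $1/12$. This is vacuous for $s=0$.

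For $s\ge1$, choose a $1/4$-net of at most $9^s$ points in the unit sphere of each $s$-dimensional coordinate subspace. The norm of an $s\times s$ submatrix is at most twice the largest value of $a^\top Ob$ over the two corresponding nets. For fixed unit vectors $a,b$, the spherical cap bound gives $\mathbb P(a^\top Ob\ge t)\le e^{-nt^2/2}$ (Ball, 1997, Lemma 2.2). With $t=1/24$, the failure probability is at most

$$
(9en/s)^{2s}e^{-n/1152}\le(9e/\delta)^{2\delta n}e^{-n/1152}\le e^{-n/2000}.
$$

*Two steps.* Let $|x_0|\le r=\sqrt n/1300$. The $i$-th coordinate of $x_{k+1}$ has magnitude $(|(2Ox_k)_i|-1)_+$. Thus $|x_{k+1}|\le2|x_k|$, and $x_{k+1}$ has at most $4|x_k|^2$ nonzero coordinates.

Since $16r^2\le\delta n$, the supports $S_1$ of $x_1$ and $S_2$ of $x_2$ each have size at most $s$. Therefore

$$
|x_2|\le2\|O_{S_2S_1}\|\,|x_1|\le|x_0|/3 .
$$

It follows that $\frac12(0.4|x_1|^2+1.6|x_2|^2)\le\frac89|x_0|^2\le0.9|x_0|^2$. The input constraint holds by clipping, and the state constraint holds because $2r\le2\sqrt n$. ∎

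## B Proof of Lemma 4.1

Let $G=[A\ \ B]$ and $J=[I\ \ 0]$. Consider the program

$$
\max\ \ln\det\Xi_{xx}\quad\text{subject to}\quad \Xi\succeq0,\quad G\Xi G^\top\preceq\Xi_{xx},\quad c_j^\top\Xi c_j\le1\ \text{ for all }j,
$$

where $\Xi_{xx}=J\Xi J^\top$. For a gain $K$, let $L$ be the matrix with $Lx=(x,Kx)$.

The set $\mathcal E(\Sigma)$ is one-step certified under $u=Kx$ with margin zero exactly when $L\Sigma L^\top$ is feasible. Conversely, let $\Xi$ be feasible with $\Xi_{xx}\succ0$, and set $K=\Xi_{ux}\Xi_{xx}^{-1}$. Then $L\Xi_{xx}L^\top\preceq\Xi$ is feasible and has the same objective value. So the program computes $r_\star^{\rm lin}$.

The feasible set is compact because the $c_j$ span $\mathbb R^{n+m}$. To find a strictly feasible point, take a stabilizing $K$ and $\Sigma\succ0$ with $GL\Sigma L^\top G^\top\prec\Sigma$. A small multiple of $L\Sigma L^\top+\varepsilon I$ is strictly feasible when $\varepsilon>0$ is small. Mixing this point with an optimizer also proves Remark 2.2.

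Choose state coordinates in which an optimizer has $\Xi_{xx}=I$. The KKT conditions give $\mu_j\ge0$ and $Z,N\succeq0$ such that

$$
Y:=\sum_j\mu_jc_jc_j^\top=J^\top(I+Z)J-G^\top ZG+N,
$$

$$
N\Xi=0,\qquad Z(I-G\Xi G^\top)=0,\qquad \mu_j(1-c_j^\top\Xi c_j)=0 .
$$

The first identity implies (5). Pairing it with $\Xi$ gives $\sum_j\mu_j=\operatorname{tr}(Y\Xi)=n$. If $m=0$, then $\Xi=I$ and $N=0$, which gives the remaining claims. ∎

## C Proof of Lemma 4.2

Let $\Phi=W^{1/2}FW^{-1/2}$. Since $W-F^\top WF=Q$, the matrix $\Phi$ is a Schur stable contraction. The matrices $P_k=(\Phi^k)^\top\Phi^k$ decrease to zero, and $\Delta_k=P_k-P_{k+1}$. In particular, $\sum_k\Delta_k=I$. Put $h_k=\operatorname{tr}P_k$ and

$$
\Lambda=\sum_{k\ge0}(h_k-h_{k+1})\ln(k+1)=\sum_{k\ge1}h_k\ln\frac{k+1}k .
$$

*Step 1: an upper bound on $\Lambda$.* If matrices $E_k\succeq0$ sum to $I$ and $w_k>0$, then

$$
\ln\det\sum_kw_kE_k\ge\sum_k(\operatorname{tr}E_k)\ln w_k\tag{8}
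$$

whenever both series converge absolutely. This is Jensen's inequality applied to each vector of an orthonormal eigenbasis of $\sum_kw_kE_k$.

Take $E_k=\Phi^k(I-\Phi\Phi^\top)(\Phi^k)^\top$, which has trace $h_k-h_{k+1}$, and $w_k=k+1$. Then

$$
\Lambda\le\ln\det\sum_k\Phi^k(\Phi^k)^\top=\ln\det W+\ln\det\sum_kF^kW^{-1}(F^k)^\top .
$$

The last matrix has trace $n\tau$. By AM–GM,

$$
e^\Lambda\le\tau^n\det W .\tag{9}
$$

*Step 2: proof of (7).* Apply (8) with $E_k=\Delta_k$ and $w_k=1/(k+1)$. The matrix $S=\sum_k(F^k)^\top QF^k/(k+1)$ then satisfies $\det S\ge e^{-\Lambda}\det W\ge\tau^{-n}$. Now (7) follows from $(\det S\det X)^{1/n}\le\operatorname{tr}(SX)/n$.

*Step 3: a dyadic recursion.* Let $D=\sum_k(k+1)^2\Delta_k=\sum_k(2k+1)P_k$, and define

$$
R_i=3\sum_{j\ge0}4^jP_{2^i(2^j-1)},\qquad U_i=\Phi^{2^i}(\Phi^{2^i})^\top\preceq I .
$$

The coefficients $2k+1$ with $2^j-1\le k\le2^{j+1}-2$ sum to at most $3\cdot4^j$. Hence $D\preceq R_0$. Moreover, $R_i\succeq3I$, $R_i\to3I$, and $R_i=3I+4(\Phi^{2^i})^\top R_{i+1}\Phi^{2^i}$. The last identity gives

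$$
\det(I+R_i)=4^n\det(I+R_{i+1}U_i).
$$

For $0\prec U\preceq I$, the function $R\mapsto\ln\det(I+RU)-\ln\det(I+R)$ has gradient $(R+U^{-1})^{-1}-(R+I)^{-1}\preceq0$ on $R\succeq0$. It is therefore nonincreasing in $R$, and by continuity the same holds for singular $U$. Comparing $R_{i+1}$ with $3I$ gives

$$
\det(I+R_i)\le\det(I+R_{i+1})\det(I+3U_i).
$$

Iterating, we obtain

$$
\det D\le\det(I+R_0)\le4^n\prod_{i\ge0}\det(I+3U_i).\tag{10}
$$

*Step 4: summing over scales.* The function $(3t-\ln(1+3t))/t^2=\int_0^3\frac{y\,dy}{1+yt}$ is decreasing in $t>0$. Hence

$$
\ln(1+3t)\le3t-(3-\ln4)t^2\qquad(0\le t\le1).
$$

For a square matrix $C$, Cauchy–Schwarz gives $\|C^2\|_F^2=\operatorname{tr}(C^\top C\,CC^\top)\le\|CC^\top\|_F^2$. Thus $\operatorname{tr}U_i^2\ge h_{2^{i+1}}$, while $\operatorname{tr}U_i=h_{2^i}$. Consequently,

$$
\sum_{i\ge0}\ln\det(I+3U_i)\le3h_1+\ln4\sum_{i\ge1}h_{2^i}\le3n+2\Lambda .
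$$

For the last inequality, note that the terms of $\sum_kh_k\ln\frac{k+1}k$ with $2^{i-1}\le k<2^i$ sum to at least $h_{2^i}\ln2$. Combining this with (9) and (10) proves (6). ∎

## D Proof of Theorem 4.3

Ratios of radii do not depend on the state coordinates, so we use those of Lemma 4.1. For $\varepsilon>0$, let $Y_\varepsilon=Y+\varepsilon I$ and $\nu=\max_{z\in\mathcal Z}z^\top Y_\varepsilon z\le n+O(\varepsilon)$.

Solve the unconstrained LQR problem with stage cost $z^\top Y_\varepsilon z$. Its value matrix $W\succ0$ and optimal gain $K$ give a Schur stable $F=A+BK$. With $G$ and $L$ as in Appendix B, we have $W=\mathcal L_F(Q)$ for $Q=L^\top Y_\varepsilon L$. Summing (5) along this closed loop shows that $W\succeq\mathcal L_F(I)$. Lemma 4.2 therefore applies with $\tau\le1$.

Let $\Omega=Y_\varepsilon+G^\top WG$. By the Bellman equation, $u=Kx$ minimizes $z^\top\Omega z$ for fixed $x$, with value $x^\top Wx$. Hence $L^\top\Omega L=W$, and $L^\top\Omega$ annihilates every vector of the form $(0,v)$. It follows that, for every $z=(x,u)$,

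$$
Wx=L^\top\Omega z=L^\top Y_\varepsilon z+F^\top W(Ax+Bu).
$$

Iterate this identity along any trajectory that stays in $\mathcal Z$. The trajectory is bounded and $F^k\to0$, so

$$
Wx_0=\sum_{k\ge0}(F^k)^\top L^\top Y_\varepsilon z_k .
$$

This holds however the inputs were chosen. For a unit vector $v$ and $x_0\in\mathcal E(X)$, Cauchy–Schwarz in the inner product defined by $Y_\varepsilon$ gives

$$
v^\top W^{1/2}x_0\le\sqrt\nu\sum_{k\ge0}a_k,\qquad a_k=(v^\top\Delta_kv)^{1/2}.
$$

Carlson's inequality (1934) states that every nonnegative sequence satisfies

$$
\Big(\sum_{k\ge0}a_k\Big)^4\le\pi^2\Big(\sum_{k\ge0}a_k^2\Big)\Big(\sum_{k\ge0}(k+1)^2a_k^2\Big).
$$

Here $\sum_ka_k^2=1$. Maximizing over $x_0\in\mathcal E(X)$ and writing $D=\sum_k(k+1)^2\Delta_k$, we obtain

$$
v^\top W^{1/2}XW^{1/2}v\le\pi\nu\,(v^\top Dv)^{1/2}\qquad\text{for all unit }v.
$$

By the Courant–Fischer theorem, the ordered eigenvalues satisfy $\lambda_i(W^{1/2}XW^{1/2})\le\pi\nu\,\lambda_i(D)^{1/2}$. Multiplying over $i$ and using (6) gives

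$$
\det W\det X\le(\pi\nu)^n(2e^{3/2})^n\det W .
$$

Cancel $\det W$ and let $\varepsilon\to0$. ∎

## E Proof of Theorem 5.1

Let $F=A+BK$ be the closed loop. We regard it as a plant without input, and again write $c_j$ for its constraint vectors $L^\top c_j$. Its baseline is at most the baseline $r_\star^{\rm lin}$ of the original plant, so it suffices to treat this plant. Put $X_k=F^kX(F^k)^\top$.

By homogeneity, $(c_j^\top F^ix)^2\le V_X(x)$ for all $x$ and $0\le i<M$. In (3), the last return time $k_l\le k$ satisfies $l\ge\lfloor k/M\rfloor$ and $k-k_l<M$. Therefore

$$
c_j^\top X_kc_j\le(1-\bar\alpha)^{\lfloor k/M\rfloor}.
$$

In particular, $F$ is Schur stable. Apply Lemma 4.1 with $m=0$. In its coordinates the baseline is $1$, and

$$
\operatorname{tr}(YX_k)\le n(1-\bar\alpha)^{\lfloor k/M\rfloor}.\tag{11}
$$

We also use the following estimate, valid for $0<\beta<1$:

$$
\sum_{k\ge0}\frac{\beta^{\lfloor k/M\rfloor}}{k+1}\le1+\ln M+\sum_{l\ge1}\frac{\beta^l}l=\ln\frac{eM}{1-\beta}.\tag{12}
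$$

*Part 1.* Since $\mathcal L_F(Y)=\mathcal L_F(I)+Z$, inequality (7) applies with $Q=Y$ and $\tau\le1$. Together with (11) and (12), it gives $(\det X)^{1/n}\le\ln(eM/\bar\alpha)$.

*Part 2, Step 1: the state at time $M$.* Let $p_i=\sigma_i/\sum_l\sigma_l$, so that $\sum_ip_iV_X(F^ix)\le V_X(x)$. For $x\in\mathcal E(X)$ and any vector $c$, Cauchy–Schwarz gives

$$
c^\top F^Mx=\sum_ip_i\,c^\top F^{M-i}F^ix\le\Big(\sum_ip_i\,c^\top X_{M-i}c\Big)^{1/2}.
$$

Hence $X_M\preceq\sum_ip_iX_{M-i}$.

The sequence $\operatorname{tr}X_k$ is nonincreasing because $\|F\|\le1$. By (11) and Lemma 4.1,

$$
n\ge\operatorname{tr}X_k+\operatorname{tr}(ZX_k)-\operatorname{tr}(ZX_{k+1}).
$$

Summing over $M-i\le k<M$ gives $in\ge i\operatorname{tr}X_M+\operatorname{tr}\big(Z(X_{M-i}-X_M)\big)$. Averaging with the weights $p_i$ yields $\operatorname{tr}X_M\le n$.

*Step 2: a finite-window estimate.* Let $N=2M$ and

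$$
T=\sum_{k<N}(F^k)^\top F^k,\qquad S=\sum_{k<N}(F^k)^\top YF^k+N(F^N)^\top F^N .
$$

We claim that $S\succ0$ and $\operatorname{tr}(S^{-1}T)\le9n$. For $\varepsilon>0$ and $0\le k\le N$, set

$$
R=(S+\varepsilon I)^{-1/2},\qquad \eta_k=(F^\top)^{N-k}F^NR,\qquad \xi_k=F^kR-\eta_k .
$$

Then $\xi_N=0$, and $ZFF^\top=Z$ implies $ZF\xi_k=Z\xi_{k+1}$ for $k<N$. The identity $Y=I+Z-F^\top ZF$ therefore telescopes to

$$
\sum_{k<N}\|\xi_k\|_F^2\le\sum_{k<N}\|Y^{1/2}\xi_k\|_F^2 .
$$

Two uses of the triangle inequality give

$$
\sqrt{\operatorname{tr}(RTR)}\le\Big(\sum_{k<N}\|Y^{1/2}F^kR\|_F^2\Big)^{1/2}+\Big(\sum_{k<N}\|Y^{1/2}\eta_k\|_F^2\Big)^{1/2}+\Big(\sum_{k<N}\|\eta_k\|_F^2\Big)^{1/2}.
$$

We have $RSR\preceq I$, hence $\|\eta_k\|^2\le1/N$, and also $\operatorname{tr}Y=n$. So each term on the right is at most $\sqrt n$. Since $T\succeq I$, letting $\varepsilon\to0$ proves the claim.

*Step 3: discounting.* Let $\gamma=2^{-1/N}$, $\hat F=\sqrt\gamma F$ and $Q=Y+2(F^M)^\top F^M$. The matrices $(F^k)^\top F^k$ are nonincreasing, so

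$$
\mathcal L_{\hat F}(Q)\succeq S/2,\qquad \mathcal L_{\hat F}(I)\preceq2T .
$$

Thus Lemma 4.2 applies to $(\hat F,Q)$ with $\tau\le36$. By (11) and Step 1, $\operatorname{tr}(QX_k)\le3n$ for all $k$. Finally, (7) and (12) give

$$
(\det X)^{1/n}\le108\sum_{k\ge0}\frac{2^{-\lfloor k/N\rfloor}}{k+1}\le108\ln(4eM).\qquad∎
$$

## F Proof of Theorem 5.2

Fix $0<\delta\le1/81$ and let $\varepsilon_i=\delta^{i-1}$. On the box $[-1,1]^n$, consider $x_+=Fx$ with

$$
(Fx)_i=(1-\varepsilon_i)x_i+\varepsilon_ix_{i+1},\qquad x_{n+1}:=0 .
$$

In this appendix, subscripts on $x$ denote coordinates.

*The multi-step certificate.* The matrix $F$ is substochastic, so the box is invariant and $\|F^k\|^2\le n$. From any initial state, the associated Markov chain has expected absorption time at most $\sum_i\varepsilon_i^{-1}\le2\delta^{1-n}$. By Markov's inequality, every row sum of $F^M$ is at most $2\delta^{1-n}/M$.

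Hence $\|F^M\|\le1/2$ whenever $M\ge4\sqrt n\,\delta^{1-n}$. For such $M$, the weights $\sigma_M=M$ and $\sigma_i=1/(2n)$ for $i<M$ certify the unit ball with margin $1/4$.

*The baseline.* The eigenvalues of $F$ are $\lambda_j=1-\varepsilon_j$. The eigenvector for $\lambda_j$ has $v_j=1$, $v_i=0$ for $i>j$, and $v_i=\varepsilon_iv_{i+1}/(\varepsilon_i-\varepsilon_j)$ for $i<j$. The eigenvector matrix $U$ thus has determinant $1$, and its first row has entries $a_j\ge1$.

Let $\mathcal E(\Sigma)$ be an invariant ellipsoid in the box, and put $S=U^{-1}\Sigma U^{-\top}$. Invariance means that the matrix with entries $(1-\lambda_i\lambda_j)S_{ij}$ is positive semidefinite. Since $1-\lambda_i^2\le2\varepsilon_i$ and $1-\lambda_i\lambda_j\ge\max\{\varepsilon_i,\varepsilon_j\}$, its $2\times2$ principal minors give

$$
|S_{ij}|\le2\delta^{|i-j|/2}\sqrt{S_{ii}S_{jj}} .
$$

Let $\theta=4\sqrt\delta/(1-\sqrt\delta)\le1/2$, which bounds $\sum_{j\ne i}2\delta^{|i-j|/2}$. Then

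$$
1\ge\Sigma_{11}=a^\top Sa\ge(1-\theta)\sum_ja_j^2S_{jj}\ge(1-\theta)\,n\,(\det\Sigma)^{1/n}.\tag{13}
$$

So the squared gain is at least $(1-\theta)n$ for all sufficiently large $M$. Letting $\delta\to0$ proves the limit statement.

*General $n$ and $M$.* Take $\delta=1/81$, and suppose $d=\min\{n,\lfloor\log_{100}M\rfloor\}\ge1$. Write $n$ as a sum of integers $n_b\in[d/2,d]$. To do so, use blocks of size $d$, merge any nonzero remainder with one block, and split that block into two nearly equal parts.

Form the direct sum of cascades of these sizes. Since $4\sqrt{n_b}\,81^{n_b-1}\le100^{n_b}\le M$, the unit ball is certified with the weights above. Each diagonal block of an admissible invariant $\Sigma$ satisfies (13) in its own dimension. Fischer's inequality then gives

$$
\det\Sigma\le\prod_b(2/n_b)^{n_b}\le(4/d)^n .
$$

The squared gain is therefore at least $d/4$. For every $n$ and $M$, the plant $F=0$ on the box has gain $1$. ∎
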